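# Identifying Latent Variables from Four Adjacent Observations by Matching Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the identification theorem behind the online forecasting framework of Li et al. [1], which states that four adjacent observations determine the latent state up to an invertible map. Its proof relies on the uniqueness theory of spectral operators. We give a short proof by moments. Specifically, the observed law determines all moments of a family of bounded cross ratios of the latent state. These ratios separate points, so the Stone–Weierstrass theorem yields the invertible map, together with a formula for it. The printed statement leaves two conditions implicit, although its proof uses both: the injective operators can be inverted and composed, and the latent state has a differentiable read-out. We state both conditions and show by counterexamples that the theorem is false if either is simply dropped.

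## 1 Introduction

A forecaster benefits from knowing the latent variables that drive distribution shifts. Li et al. [1] quantify this benefit through the Bayes risk, and then ask whether the latent variables are determined by the data. Their central result [1, Theorem 2] is that the law of $\mathbf x_{t-2},\mathbf x_{t-1},\mathbf x_t,\mathbf x_{t+1}$ identifies the block $(\mathbf z_t,\mathbf x_t)$.

Results of this type share one method. Hu and Schennach [2] diagonalize an operator built from observed densities. Hu and Shum [3] adapt this to Markov processes by combining four such operators, and Li et al. remove the normalization assumed in [3]. Appendix A discusses further work.

Despite its wide use, this method is demanding. One must bound a product of operator inverses, invoke the uniqueness of spectral resolutions [4], and then resolve the multiplicity, scale and order of the eigenfunctions. Moreover, for a continuous latent state these are only generalized eigenfunctions.

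In this paper, we replace these steps by the fact that bounded random variables are determined by their moments. Our contributions are as follows.

- We prove the identification theorem without spectral theory (Theorem 2). The map is explicit and locally independent of $\mathbf x_t$.
- We show that the moment argument applies whenever the operator identity at the center of the original proof holds, however its inverses are defined (Proposition 1).
- We show that the printed statement is false if "injective" means only one-to-one, and that its differentiability clause needs a hypothesis (Proposition 2). Thus we prove the theorem with the conditions that its proof uses, and refute it without them.

## 2 Problem Setup

We use the generation process of [1]. The observed and latent variables $\mathbf x_s,\mathbf z_s\in\mathbb R^n$ have closed supports $\mathcal X_s,\mathcal Z_s$ and satisfy

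$$\mathbf x_s=\mathbf g(\mathbf z_s,\mathbf x_{s-1},\epsilon^{\mathbf o}_s),\qquad z_{s,i}=\mathbf f_i(\mathrm{Pa}(z_{s,i}),\epsilon^{\mathbf z}_{s,i}).\tag{1}$$

The parents are coordinates of $\mathbf z_{s-1}$ and $\mathbf z_s$. The noises are independent, and their laws may depend on $s$.

Fix $t$, and write $v,w,x,y,z$ for values of $\mathbf x_{t-2},\mathbf x_{t-1},\mathbf x_t,\mathbf x_{t+1},\mathbf z_t$. We need only the following consequence of (1):

$$p(y,x,z\mid w,v)=p(y\mid x,z)\,e_{xw}(z)\,p(z\mid w,v),\qquad e_{xw}(z):=p(x\mid w,z).\tag{2}$$

Hats refer to a learned model of the form (1). The two models are *matched* if their four observations have the same joint and conditional densities. On each support, $L^1$ and "almost everywhere" refer to Lebesgue measure on the set where the marginal density is positive.

**Definition 1 (Block-wise Identifiability).** The block $(\mathbf z_t,\mathbf x_t)$ is *identifiable* if there is a Borel bijection $H(z,x)=(h_x(z),x)$ between sets of probability one such that

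$$\big(\mathbf x_{t-2:t+1},\,h_{\mathbf x_t}(\mathbf z_t)\big)\overset{d}{=}\big(\hat{\mathbf x}_{t-2:t+1},\,\hat{\mathbf z}_t\big).$$

In other words, the two models can be realized with the same four observations and with $[\hat{\mathbf z}_t,\hat{\mathbf x}_t]=H(\mathbf z_t,\mathbf x_t)$.

## 3 A Moment Framework for Identification

We first recall why identification matters for forecasting (Theorem 1). We then identify the latent state (Theorem 2), and finally examine the two implicit conditions.

### 3.1 Predictive-Risk Analysis

Let $\mathbf x_{t+1}$ be square integrable and put $O=\mathbf x_{t-\tau:t}$. Let $m_{\mathbf o},m_{\hat{\mathbf z}},m_{\mathbf z}$ be the conditional means of $\mathbf x_{t+1}$ given $O$, $(O,\hat{\mathbf z}_t)$ and $(O,\mathbf z_t)$. Let $\mathcal R_{\mathbf o},\mathcal R_{\hat{\mathbf z}},\mathcal R_{\mathbf z}$ be their mean squared errors.

**Theorem 1 (Risk Reduction; [1, Theorem 1]).** *Suppose that $\mathbb E[\mathbf x_{t+1}\mid O,\mathbf z_t,\hat{\mathbf z}_t]=m_{\mathbf z}$. Then $\mathcal R_{\mathbf o}\ge\mathcal R_{\hat{\mathbf z}}\ge\mathcal R_{\mathbf z}$. If also $[\hat{\mathbf z}_t,\mathbf x_t]=H(\mathbf z_t,\mathbf x_t)$ for a Borel bijection $H$, and $m_{\mathbf z}\ne m_{\mathbf o}$ with positive probability, then $\mathcal R_{\mathbf o}>\mathcal R_{\hat{\mathbf z}}=\mathcal R_{\mathbf z}$.*

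**Discussion.** This is the textbook projection argument (Appendix C.1). The two conditions on conditional means are used tacitly in [1], and both are needed. The first excludes $\hat{\mathbf z}_t=\mathbf x_{t+1}$. The second excludes latent variables that affect only the variance.

### 3.2 Identify the Joint Law of Latent and Observed Variables

The function spaces are left unspecified in [1], whose proof treats injective operators as invertible and composes their inverses. The next definition makes this convention explicit.

**Definition 2 (Linear Operators).** Let $\mathcal F(\mathcal X_{t-2})$, $\mathcal F(\mathcal Z_t)$ and $\mathcal F(\mathcal X_{t+1})$ be linear spaces of integrable functions. The first two are dense in $L^1$, and the second contains the marginal density $p_{\mathbf z_t}$. The operators

$$(E_{xw}\phi)(z)=e_{xw}(z)\int p(z\mid w,v)\phi(v)\,dv,\qquad (A_xf)(y)=\int p(y\mid x,z)f(z)\,dz$$

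act as $\mathcal F(\mathcal X_{t-2})\xrightarrow{E_{xw}}\mathcal F(\mathcal Z_t)\xrightarrow{A_x}\mathcal F(\mathcal X_{t+1})$. The learned model has its own latent space of this kind and shares the two observed spaces. *Invertible* means bijective between these spaces. No completeness of the spaces or continuity of the inverses is required.

By (2), $M_{xw}:=A_xE_{xw}$ has kernel $p(y,x\mid w,v)$, so matched models have the same $M_{xw}$. A *rectangle at $x$* is a quadruple $(x,\bar x,w,\bar w)$, and its *cross ratio* is

$$k(z)=\frac{e_{xw}(z)\,e_{\bar x\bar w}(z)}{e_{\bar xw}(z)\,e_{x\bar w}(z)}.$$

**Theorem 2 (Block-wise Identification from Four Observations; [1, Theorem 2]).** *Suppose that the true and learned models are matched and that each satisfies:*

- *A1 (Densities): All joint, marginal and conditional densities are bounded and continuous.*
- *A2 (Invertibility): For every $x$, the operator $A_x$ is invertible. Moreover, there are $w$ and a ball $\mathcal N$ centered at $(x,w)$ such that $M_{\bar x\bar w}$ is invertible for all $(\bar x,\bar w)\in\mathcal N$.*
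- *A3 (Separation): For every $x$ and all $z\ne z'$, there are $w,\mathcal N$ as in A2 and $(\bar x,\bar w)\in\mathcal N$ such that $k$ is defined and bounded on $\mathcal Z_t$ and $k(z)\ne k(z')$.*

*(a) Then $(\mathbf z_t,\mathbf x_t)$ is identifiable. The map $h_x$ is locally constant in $x$, and $p(\cdot\mid x,z)=\hat p(\cdot\mid x,h_x(z))$ for every $x$ and almost every $z$.*

*(b) Suppose that each model also satisfies:*

- *A4 (Differentiable Read-out): For every $x$, the map $z\mapsto p(\cdot\mid x,z)\in L^1$ is differentiable and has a differentiable left inverse $G_x:L^1\to\mathbb R^n$.*

*Then $H$ can be chosen to be a differentiable bijection $\mathcal Z_t\times\mathcal X_t\to\hat{\mathcal Z}_t\times\mathcal X_t$ with a differentiable inverse.*

**Implication and Proof Sketch.** If $\mathcal X_t$ is connected, one map $h$ serves for all $x$, so $\mathbf z_t$ is itself identified as a block. The proof of (a), given in Appendix C.2, has three steps.

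First, going around a rectangle multiplies a latent density by $k$ and uses only observed operators. Second, repeating this operation produces all mixed moments of a separating sequence $K=(k_1,k_2,\dots)$. Hence $K(\mathbf z_t)$ and $\hat K(\hat{\mathbf z}_t)$ have the same law given the observations. Finally, the required map is

$$h=\hat K^{-1}\circ K.$$

**Connection with Previous Results.** The rectangle computation is due to Hu and Shum [3] and is also used in [1]. We reprove it in a few lines. Everything after it is replaced by a single moment lemma. Our argument needs no operator bound and no spectral resolution, and no ambiguity of multiplicity, scale or order arises. Different pairs $z,z'$ may be separated by different rectangles, exactly as A3 allows. We also do not use the injectivity of $L_{\mathbf x_t\mid\mathbf x_{t-2},\mathbf x_{t-1}}$ assumed in [1].

**Discussion on Assumptions.** A1 and A3 come from [1], whose proof also applies its assumptions to the learned model. A4 corresponds to the differentiable functional introduced in the last paragraph of that proof. We state it in a form that concerns one model at a time and does not mention $H$. The functional $G_x$ need not be known.

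A2 gives the inverses their algebraic meaning. One could instead try to define them by extension from dense domains. In either case, the original proof rests on the claim that the single observed operator $R=M_{xw}M_{\bar xw}^{-1}M_{\bar x\bar w}M_{x\bar w}^{-1}$, called $\mathbf{AB}$ there, satisfies

$$RA_xf=A_x(kf),\qquad R\hat A_x\hat f=\hat A_x(\hat k\hat f).\tag{3}$$

The moment argument replaces the spectral one under this reading too.

**Proposition 1 (Other Readings of A2).** *Consider matched models satisfying A1, and fix $x$. Take a family of rectangles at $x$ whose cross ratios are defined, bounded and point-separating in both models. Suppose that each rectangle admits a map $R$ satisfying (3) for all bounded integrable $f,\hat f$. Then one Borel injection $h$, defined on a Borel subset of $\mathcal Z_t$, pushes $p(y,x,\cdot\mid w,v)$ forward to $\hat p(y,x,\cdot\mid w,v)$ for all $v,w,y$.*

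### 3.3 Necessity of the Implicit Conditions

**Proposition 2 (Counterexamples).** *Let $n=1$.*

*(a) There are matched models that satisfy A1–A3 with "invertible" replaced by "one-to-one on $L^1$", but admit no measurable $H$ with*

$$(H(\mathbf z_t,\mathbf x_t),\mathbf x_{t+1})\overset d=((\hat{\mathbf z}_t,\hat{\mathbf x}_t),\hat{\mathbf x}_{t+1}).$$

*In both models, $A_x$, $M_{xw}$, $L_{\mathbf x_t\mid\mathbf x_{t-2},\mathbf x_{t-1}}$ and their transposes are all one-to-one.*

*(b) There are matched models with continuously differentiable densities that satisfy A1–A3, for which the map $H$ of Theorem 2(a) cannot be differentiable. The true model also satisfies A4.*

**Discussion.** The proof is in Appendix C.4. By Proposition 1, the identity (3) must fail for some rectangle in example (a). The gap in [1] is the inference that $R$ is bounded because its spectrum is bounded, which is not valid for non-normal operators. Example (b) also shows that A1–A4 can hold together for a continuous latent state.

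## 4 Conclusion

The identification of a latent state from four adjacent observations reduces to a moment problem on a compact cube. This reduction removes spectral theory from the proof and gives the identifying map explicitly. **Limitation:** Invertibility is stronger than being one-to-one, and Proposition 2 shows that some such condition is unavoidable in model (1). Our examples use time-dependent noise laws, so we do not settle whether one-to-one operators suffice for stationary processes. We do not treat the component-wise result [1, Theorem 3].

---

# Supplement

## A Related Works

### A.1 Spectral Identification

The method of [2, 3] has been applied to three adjacent observations [5] and to decision processes [6]. Li et al. [7] study a perturbed version for operators that are bounded below. All of these arguments are spectral. Both [5] and [7] list a differentiable functional as an explicit assumption, in the role of our A4.

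### A.2 Moments and Point Maps

Observable operators are a standard tool for finite mixtures [8]. In that setting, Mazaheri et al. [9] generate latent moments recursively from proxies, and Virk et al. [10] express these moments through powers of an observed matrix. These are the closest precedents we know for our use of moments.

Lemma A1 is an elementary instance of the classical principle that isomorphisms of measure algebras come from point maps [11]. Lemma A2 uses the back-and-forth method, which is applied to multilinear forms in [12].

## B Notations

| Symbol | Meaning |
|---|---|
| $A_x$ | the operator $L_{\mathbf x_{t+1}\mid\mathbf x_t,\mathbf z_t}$ of [1] at $\mathbf x_t=x$ |
| $M_{xw}$ | the operator $L_{\mathbf x_t,\mathbf x_{t+1}\mid\mathbf x_{t-2},\mathbf x_{t-1}}$ of [1] at $(\mathbf x_t,\mathbf x_{t-1})=(x,w)$ |
| $L_{\mathbf x_t\mid\mathbf x_{t-2},\mathbf x_{t-1}}$ | the operator $\phi\mapsto\int p(x\mid w,v)\phi(v)\,dv$ at a fixed $w$ |
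| $h_*f$ | the image under $h$ of the signed measure $f(z)\,dz$ |

We identify an integrable function with the signed measure that it defines.

## C Proof

### C.1 Proof of Theorem 1

The variables $m_{\mathbf o},m_{\hat{\mathbf z}},m_{\mathbf z}$ are the orthogonal projections of $\mathbf x_{t+1}$ onto the nested $L^2$ spaces of $\sigma(O)\subset\sigma(O,\hat{\mathbf z}_t)\subset\sigma(O,\hat{\mathbf z}_t,\mathbf z_t)$. By Pythagoras,

$$\mathcal R_{\mathbf o}-\mathcal R_{\hat{\mathbf z}}=\mathbb E\|m_{\hat{\mathbf z}}-m_{\mathbf o}\|^2,\qquad \mathcal R_{\hat{\mathbf z}}-\mathcal R_{\mathbf z}=\mathbb E\|m_{\mathbf z}-m_{\hat{\mathbf z}}\|^2.$$

A Borel bijection $H$ gives $\sigma(O,\hat{\mathbf z}_t)=\sigma(O,\mathbf z_t)$, and hence $m_{\hat{\mathbf z}}=m_{\mathbf z}$. ∎

### C.2 Proof of Theorem 2

We use two textbook facts.

- By Stone–Weierstrass, a finite signed measure on a compact cube $\prod_{j\ge1}[0,C_j]$ is determined by the integrals of the monomials.
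- An injective Borel map between Polish spaces sends Borel sets to Borel sets [13, Corollary 15.2]. This is needed only for measurability.

**Lemma A1 (Moment Matching).** *Assume A1. Let $K=(k_j)$ and $\hat K=(\hat k_j)$ be injective Borel maps of $\mathcal Z_t$ and $\hat{\mathcal Z}_t$ into one compact cube, and put $h=\hat K^{-1}\circ K$ wherever this is defined. Let $\Gamma$ be a set of integrable pairs $(f,\hat f)$ with $A_xf=\hat A_x\hat f$ that is closed under each map $(f,\hat f)\mapsto(k_jf,\hat k_j\hat f)$.*

*Then, for every pair in $\Gamma$, $f$ vanishes almost everywhere off the domain of $h$, $\hat f$ vanishes almost everywhere off its range, and*

$$h_*f=\hat f,\qquad h_*\big(p(y\mid x,\cdot)f\big)=\hat p(y\mid x,\cdot)\hat f\quad\text{for all }y.\tag{4}$$

*Proof.* For every monomial $P$, we have $A_x(P(K)f)=\hat A_x(P(\hat K)\hat f)$. Both sides are continuous by A1, so they agree at each $y$. Thus the measures $K_*(p(y\mid x,\cdot)f)$ and $\hat K_*(\hat p(y\mid x,\cdot)\hat f)$ have the same moments, and so they are equal. Integrating over $y$ gives $K_*f=\hat K_*\hat f$.

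Each of these measures is therefore concentrated on $K(\mathcal Z_t)\cap\hat K(\hat{\mathcal Z}_t)$. As $K$ and $\hat K$ are injective, the vanishing claims follow. Applying $\hat K^{-1}$ gives (4). ∎

We apply the lemma to

$$\Gamma_x=\{(f,\hat f)\in\mathcal F(\mathcal Z_t)\times\mathcal F(\hat{\mathcal Z}_t):A_xf=\hat A_x\hat f\},$$

which is the graph of a bijection by A2.

**Step 1: Going around a rectangle.** Suppose that $M_{xw}$ and $M_{\bar xw}$ are invertible. Then $E_{xw}=A_x^{-1}M_{xw}$ is onto. Its range contains $p_{\mathbf z_t}$, so $e_{xw}>0$ almost everywhere. Writing $f=E_{xw}\phi$, we obtain

$$M_{\bar xw}M_{xw}^{-1}A_xf=A_{\bar x}E_{\bar xw}\phi=A_{\bar x}\Big(\frac{e_{\bar xw}}{e_{xw}}f\Big).$$

The same identity holds with hats, and the operators $M$ are common to both models. Since $x$ and $\bar x$ can be exchanged,

$$(f,\hat f)\mapsto\Big(\frac{e_{\bar xw}}{e_{xw}}f,\ \frac{\hat e_{\bar xw}}{\hat e_{xw}}\hat f\Big)\quad\text{maps }\Gamma_x\text{ onto }\Gamma_{\bar x}.\tag{5}$$

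Now take a rectangle supplied by A3 for either model. Its four corners lie in $\mathcal N$. Use (5) to pass from $x$ to $\bar x$ with $\bar w$, and then back with $w$. This shows that $\Gamma_x$ is closed under $(f,\hat f)\mapsto(kf,\hat k\hat f)$.

**Step 2: Matching moments.** By A1 and A3, the open sets $\{(z,z'):k(z)\ne k(z')\}$ cover all pairs of distinct points of $\mathcal Z_t$. Countably many of them suffice, by second countability. Choose such a list of rectangles for each model and merge the two lists. Let $K=(k_j)$ and $\hat K=(\hat k_j)$ be the cross ratios of the merged list in the two models.

If rectangle $j$ comes from the true model, then $0\le k_j\le C_j$ for some $C_j$. Take $(f,\hat p_{\hat{\mathbf z}_t})\in\Gamma_x$. Since $A_x$ and $\hat A_x$ preserve integrals, Step 1 gives

$$\int\hat k_j^{\,m}\,\hat p_{\hat{\mathbf z}_t}=\int k_j^m f\le C_j^m\|f\|_1\qquad\text{for all }m.$$

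Hence $\hat k_j\le C_j$ almost everywhere. Set $\hat k_j=0$ on the null set where it is larger or undefined. Treat the rectangles from the learned model symmetrically.

The maps $K$ and $\hat K$ now take values in one compact cube. Each is injective, because the coordinates from its own model's list were not changed. Lemma A1 gives (4) on $\Gamma_x$, with $h=\hat K^{-1}\circ K$. Both marginal densities occur in pairs of $\Gamma_x$, so the domain and range of $h$ have probability one.

**Step 3: Assembling $H$.** For $\bar x$ near $x$, A2 provides the map (5). Multiplications commute, so $\Gamma_{\bar x}$ is closed under the same pairs $(k_j,\hat k_j)$. Lemma A1 then gives

$$\Gamma_{\bar x}=\{(f,h_*f):f\in\mathcal F(\mathcal Z_t)\}=\Gamma_x.$$

Thus the level sets of $x\mapsto\Gamma_x$ are relatively open, and there are countably many of them. Choose one triple $(K,\hat K,h)$ for each level set, and put $h_x=h$ on that set. Then $H(z,x)=(h_x(z),x)$ is a Borel bijection between sets of probability one, and (4) holds at every $x$.

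For all $w$ and $\phi$, the pair $(E_{xw}\phi,\hat E_{xw}\phi)$ lies in $\Gamma_x$. Apply (4) to it. Since the functions $\phi$ are dense in $L^1$, Equation (2) gives, for all $x,w,y$ and every Borel set $S$,

$$\int_{h_x^{-1}(S)}p(y,x,z\mid w,v)\,dz=\int_S\hat p(y,x,\hat z\mid w,v)\,d\hat z\qquad\text{for almost every }v.$$

Multiplying by $p(w,v)$ and integrating gives the equality in law of Definition 1.

Next, take $f=p_{\mathbf z_t}$ in (4). This gives $p(y\mid x,z)=\hat p(y\mid x,h_x(z))$ for almost every $z$. By continuity in $y$, one null set serves for all $y$. This proves (a).

**Differentiability.** Fix one $x$ in each level set, and define the differentiable maps

$$\psi(z)=\hat G_x[p(\cdot\mid x,z)],\qquad \hat\psi(\hat z)=G_x[\hat p(\cdot\mid x,\hat z)].$$

By (a), $\psi=h_x$ almost everywhere. Therefore the relations $\psi(z)\in\hat{\mathcal Z}_t$ and $\hat p(\cdot\mid x,\psi(z))=p(\cdot\mid x,z)$ hold on a dense subset of $\mathcal Z_t$. By continuity, they hold everywhere.

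Applying $G_x$ gives $\hat\psi\circ\psi=\mathrm{id}$, and $\psi\circ\hat\psi=\mathrm{id}$ follows by symmetry. Replace $h_x$ by $\psi$ on the level set. As these sets are relatively open, $H$ and $H^{-1}$ are differentiable. This proves (b). ∎

### C.3 Proof of Proposition 1

Extract a countable separating list of rectangles as in Step 2. Let $\Gamma$ consist of all bounded integrable pairs with $A_xf=\hat A_x\hat f$. By (3), it is closed under each $(k_j,\hat k_j)$. Since the models are matched, it contains $(p(x,\cdot\mid w,v),\hat p(x,\cdot\mid w,v))$ for all $w,v$. Lemma A1 gives the claim. ∎

### C.4 Proof of Proposition 2

The constructions take place on $[0,1]$. A *cosine polynomial* is a finite sum $\sum_m c_m\cos\pi mz$, and its *degree* is the largest $m$ with $c_m\ne0$. We use the positive symmetric transition density

$$q(z,z')=1+\tfrac12\sum_{m\ge1}m^{-4}\cos(\pi mz)\cos(\pi mz').$$

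Its operator $Q$ fixes constants and multiplies $\cos\pi mz$ by $1/(4m^4)$. Hence $Q$ is bijective on the cosine polynomials. It is also bijective on the space $\mathcal S$ of restrictions to $[0,1]$ of smooth, even, $2$-periodic functions.

We specify models by their transition and emission densities. To write them in the form (1), take the noises at time $s$ uniform on $[s,s+1)$. The integer part selects the density, and the fractional part is fed to its quantile function.

**Lemma A2.** *There are six sequences $(\alpha_i),(\beta_i),(\gamma_i),(\hat\alpha_i),(\hat\beta_i),(\hat\gamma_i)$ of cosine polynomials with the following properties. Each is linearly independent, is dense in $C[0,1]$, and equals $1$ at index $0$. Moreover, $\alpha_1=\cos\pi z$, $\hat\alpha_1=2\cos\pi z$, and*

$$\int_0^1\alpha_i\beta_j\gamma_l=\int_0^1\hat\alpha_i\hat\beta_j\hat\gamma_l\qquad\text{for all }i,j,l.\tag{6}$$

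*Proof.* We extend finite lists while preserving (6) and the linear independence of the triple products on each side. The prescribed initial terms have both properties.

Let $g$ be a cosine polynomial and let $\delta>0$. The current products $\hat\beta_j\hat\gamma_l$ are independent, so their Gram matrix is invertible. Hence there is a cosine polynomial $\hat g$ with $\int\hat g\hat\beta_j\hat\gamma_l=\int g\beta_j\gamma_l$ for all current $j,l$.

Let $d$ bound the degrees of $g$, $\hat g$ and all current terms. Take $N>3d$, and append

$$\alpha_{\rm new}=g+\delta\cos\pi Nz,\qquad\hat\alpha_{\rm new}=\hat g+\delta\cos\pi Nz.$$

Equation (6) persists by orthogonality.

A linear relation among the triple products now has the form $\alpha_{\rm new}P=P'$, where $P$ combines the $\beta_j\gamma_l$ and $P'$ combines the old triple products. If $P\ne0$, the left side has degree at least $N$, while the right side has degree at most $3d$. Thus $P=P'=0$, and the relation is trivial. The same holds with hats.

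By symmetry, we can append a term within $\delta$ of $g$ to any of the six lists. Do so for each list in turn, while $g$ runs through a dense sequence and $\delta\to0$. ∎

**Proof of (a).** *Kernels.* Let $u_0=1,u_1,\dots$ be the real orthonormal trigonometric system of period $1$. Let $(\theta_i)$ stand for any of the six sequences. By linear independence, there are constants $1\le D_0\le D_1\le\cdots$ such that

$$\max_{i\le N}|c_i|\le D_N\Big\|\sum_{i\le N}c_i\theta_i\Big\|_\infty$$

for all six sequences and all scalars $c_i$. Put $\varepsilon_0=1$. For $i\ge1$, choose $\varepsilon_i>0$ with $\varepsilon_iD_i\|Q^{-r}\theta_i\|_\infty\le4^{-i}$ for $r=0,1,2$ and all six sequences. Define

$$\theta^{(r)}(\xi,z)=\sum_{i\ge0}\varepsilon_iu_i(\xi)\,(Q^{-r}\theta_i)(z),\qquad\theta(\xi,z)=\theta^{(0)}(\xi,z).$$

These functions are continuous, take values in $[\frac12,\frac32]$, and are probability densities in $\xi$.

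Each kernel $\theta$ is one-to-one on $L^1$ in both directions. If $\int\theta(\cdot,z)f(z)\,dz=0$, then $f$ annihilates the dense sequence $(\theta_i)$, so $f=0$.

For the other direction, suppose that $\int\theta(\xi,\cdot)\phi(\xi)\,d\xi=0$. The bounded coefficients $c_i=\int u_i\phi$ satisfy $\sum_i\varepsilon_ic_i\theta_i=0$. For every $N\ge m$, we get

$$\varepsilon_m|c_m|\le D_N\sum_{i>N}\varepsilon_i|c_i|\,\|\theta_i\|_\infty\le4^{-N}\sup_i|c_i|.$$

Hence every $c_m$ vanishes, and $\phi=0$.

*Models.* Start the latent chain from the uniform law, with transition density $q$. Let $\mathbf x_{t-1}$ be uniform and independent of the latent chain and of $\mathbf x_{t-2}$. Emit $\mathbf x_{t-2},\mathbf x_t,\mathbf x_{t+1}$ with densities

$$\beta^{(2)}(v,\mathbf z_{t-2}),\qquad\gamma(x-\mathbf x_{t-1},\mathbf z_t),\qquad\alpha^{(1)}(y,\mathbf z_{t+1}).$$

Define the learned model in the same way with hats. Then

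$$p(v,w,x,y,z)=\beta(v,z)\,\gamma(x-w,z)\,\alpha(y,z).$$

Integrating term by term over $z$ and using (6) shows that the models are matched.

*Assumptions.* All densities are positive and continuous on compact cubes, which gives A1. Each operator in the statement is a composition of the kernels above, shifts modulo $1$, and multiplications by positive continuous functions. It is therefore one-to-one for all $x,w$, and $\mathcal N$ can be the whole square.

For A3, note that all cross ratios are bounded. Suppose that $k(z)=k(z')$ for every rectangle at $x$. The periodic function $\ell=\log\gamma(\cdot,z)-\log\gamma(\cdot,z')$ then satisfies

$$\ell(x-w)+\ell(\bar x-\bar w)=\ell(\bar x-w)+\ell(x-\bar w).$$

Integrating over $\bar x$ and $\bar w$ shows that $\ell$ is constant. Since $\gamma(\cdot,z)$ and $\gamma(\cdot,z')$ are probability densities, $\ell=0$. Thus $\gamma_i(z)=\gamma_i(z')$ for all $i$, and density of this sequence gives $z=z'$. The same holds with hats.

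*Failure of identification.* We have

$$\mathbb E[u_1(\mathbf x_{t+1})\mid\mathbf z_t,\mathbf x_t]=\varepsilon_1\cos\pi\mathbf z_t,\qquad\mathbb E[u_1(\hat{\mathbf x}_{t+1})\mid\hat{\mathbf z}_t,\hat{\mathbf x}_t]=2\varepsilon_1\cos\pi\hat{\mathbf z}_t.$$

If $H$ existed, the second variable would have the law of a conditional expectation of the first. Its second moment $2\varepsilon_1^2$ would then be at most $\varepsilon_1^2/2$, a contradiction.

**Proof of (b).** Let $\mathbf z_{t-2}$ be uniform. Use $q$ to emit $\mathbf x_{t-2}$ and for the two transitions leading to $\mathbf z_t$. Let $\mathbf x_{t-1}$ be uniform and independent, as before. Writing $z'$ for a value of $\mathbf z_{t+1}$, put

$$e_{xw}(z)\propto\exp\big(x(1+w)\cos\pi z\big),\qquad p(z'\mid z)\propto\exp(zz'),\qquad p(y\mid z')\propto\exp(yz').$$

A1 is clear. The operator $E_{xw}=e_{xw}Q^3$ is bijective on $\mathcal S$. The operator $A=A_x$ does not depend on $x$. It is one-to-one by uniqueness of Laplace transforms, as is $L_{\mathbf x_t\mid\mathbf x_{t-2},\mathbf x_{t-1}}$. Thus A2 holds with the spaces $\mathcal S$, $\mathcal S$ and $A\mathcal S$. A3 holds because

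$$k(z)=\exp\big((x-\bar x)(w-\bar w)\cos\pi z\big).$$

The mean $\mu(z)=\mathbb E[\mathbf x_{t+1}\mid\mathbf z_t=z]$ is smooth. Its derivative is the conditional covariance of $\mathbf z_{t+1}$ with a strictly increasing function of $\mathbf z_{t+1}$, so $\mu'>0$. Extend $\mu^{-1}$ differentiably to $\mathbb R$. Then $G_x[f]=\mu^{-1}\big(\int yf(y)\,dy\big)$ verifies A4.

Obtain the learned model by recoding $\hat{\mathbf z}_t=(\mathbf z_t-\frac12)^{1/3}$, and transport the latent function space accordingly. This substitutes $\frac12+\hat z^3$ for $z$ and inserts the Jacobian $3\hat z^2$ where needed. It preserves the observed law, A1–A3 and the continuous differentiability of the densities.

Any $H$ as in Theorem 2(a) satisfies $\mu(\frac12+h_x(z)^3)=\mu(z)$ almost everywhere. Hence $h_x(z)=(z-\frac12)^{1/3}$ almost everywhere, and no differentiable function has this property. ∎
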